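# Plug-in Estimation over Besov Classes for Arbitrary Convolution Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to solve an inverse problem is to denoise the data and then apply the inverse operator. With wavelet thresholding as the denoiser, this is known to be nearly minimax for homogeneous operators. We construct a single denoiser that can be plugged into arbitrary convolution operators.

Suppose that a periodic function $g$ is observed in Gaussian white noise of level $\varepsilon$ and lies in a ball of the Besov space $B^s_{p,\infty}$, with $1\le p\le2$. Let $T$ be any Fourier multiplier, however irregular. If some estimator of $Tg$ has mean integrated square error $O(\varepsilon^{2r})$ over the ball, with $r>1-p/2$, then $T\hat g$ has error $O[\{\varepsilon\log(1/\varepsilon)\}^{2r}]$. The denoiser $\hat g$ depends neither on $T$ nor on the ball.

At the cost of one more logarithm, the result extends to data blurred by any known, bounded, injective convolution. In the same range of rates, the minimax exponent is determined by the convergence of an explicit series. In one dimension, for $p<2$ and $s>1/p-1/2$, the minimax exponent is attained without restriction on $r$ for piecewise monotone multipliers, and for boxcar deconvolution with a badly approximable width. No fast algorithm for the estimator is claimed.

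*Some key words:* Boxcar deconvolution; Minimax rate; Oracle inequality; Plug-in property; Spatial adaptivity; Vaguelette–wavelet decomposition.

## 1 Introduction

The function that can be measured is often not the one that is wanted. If $g=Hf$ is observed with noise, for a linear operator $H$, the simplest strategy is to construct an estimate $\hat g$ and report $H^{-1}\hat g$. Abramovich & Silverman (1998) studied this strategy, with wavelet thresholding as the denoiser, under the name *vaguelette–wavelet decomposition*. For $H$ homogeneous of index $\alpha$, they showed that it comes within a logarithmic factor of the minimax risk over a range of Besov balls, as does the wavelet–vaguelette decomposition of Donoho (1995). Their threshold is the usual one multiplied by $(1+2\alpha)^{1/2}$. They suggested that the plug-in form would make the method usable for much more general operators.

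We ask how far this idea can be taken. Can the data be denoised once, in a spatially adaptive way, so that the result serves every translation-invariant operator that may later be applied to it?

Later work has mostly treated one operator, or one narrow family, at a time. Cai (2002) and Johnstone & Paul (2014) sharpened the rates for operators that admit vaguelettes, and Cohen, Hoffmann & Reiß (2004) treated operators that behave like a fixed order of integration. Kalifa & Mallat (2003) and Johnstone et al. (2004) fitted the basis or the thresholds to particular irregular convolutions. Juditsky & Nemirovski (2020, 2026) design linear contrasts for a given operator and target. Efromovich (1998) found one estimator whose derivatives are all asymptotically minimax, but over spatially homogeneous Sobolev classes. In the other direction, Bickel & Ritov (2003) showed that a rate-optimal estimator cannot be plugged efficiently into all bounded linear functionals at once.

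We work in the model

$$y=Kf+\varepsilon\dot W \tag{1}$$

on the $d$-dimensional torus, where $\dot W$ is Gaussian white noise and $\varepsilon$ is known. The aim is to estimate $Tf$, where $K$ and $T$ are convolution operators and $K$ is bounded and injective. The plug-in problem is the case $K=I$, $T=H^{-1}$, in which smoothness is assumed of the observed function. Classical deconvolution is the case $T=I$.

We construct an estimator $\hat f$ that depends only on $y$, $\varepsilon$ and $K$. Our main result concerns balls of $B^s_{p,\infty}$ with $1\le p\le2$. For every $T$, any rate $\varepsilon^{2r}$ with $r>1-p/2$ that can be attained at all is attained by $T\hat f$, up to a logarithmic factor. The multipliers need have no smoothness, monotonicity or regular growth. For homogeneous operators, $r>1-p/2$ is the restriction already present in the theorem of Abramovich & Silverman. We know of no earlier result that is simultaneous over all multipliers when $p<2$.

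Section 2 reviews the existing approaches and defines the estimator. Section 3 derives an oracle inequality and bounds on the risk. Section 4 compares the approaches on two examples, Section 5 states and proves the general theorems, and Section 6 records what remains open.

## 2 Different approaches to translation-invariant inverse problems

### 2.1 Fourier series

The functions $\phi_\xi(t)=\cos(2\pi\xi\cdot t)+\sin(2\pi\xi\cdot t)$, $\xi\in\mathbb Z^d$, form a real orthonormal basis and are bounded by $\sqrt2$. Write $f_\xi=\int f\phi_\xi$, and similarly $\mu_\xi=\int\phi_\xi\,d\mu$ for a signed measure $\mu$.

By a *convolution operator* we mean any operator, possibly unbounded, that multiplies each complex Fourier coefficient by a number, the numbers at $\pm\xi$ being conjugate. Let $\kappa_\xi$ and $\tau_\xi$ be the moduli of these numbers for $K$ and $T$. Our only standing assumption on the operators is that $0<\kappa_\xi\le1$.

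On the span of $\phi_\xi$ and $\phi_{-\xi}$, each operator is a multiple of an orthogonal map. The model and the loss are therefore equivalent to

$$x_\xi=f_\xi+\varepsilon\sigma_\xi z_\xi,\qquad \|T\hat f-Tf\|_2^2=\sum_\xi\tau_\xi^2(\hat f_\xi-f_\xi)^2, \tag{2}$$

where $\sigma_\xi=1/\kappa_\xi\ge1$ and the $z_\xi$ are independent standard normal variables.

Thresholding the $x_\xi$ requires no knowledge of $T$ and is adequate when $p=2$. It is not adequate when $p<2$, because a sharp local feature spreads over many small Fourier coefficients.

### 2.2 Wavelet decompositions

Both wavelet decompositions recover such a feature by adding up the evidence from a whole octave of frequencies, with the phases appropriate to one location. This suits a loss that weights the frequencies of an octave about equally.

A general $T$ may put nearly all its weight on a subset $S$ of the octave. One would then like to add up the evidence from $S$ alone. If $T$ is unknown, every subset must be allowed for, and simultaneous tests on all subsets require thresholds that are far too large.

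Our way round this is to let the signal propose the subsets. The Fourier coefficients of a function with small $L_1$ norm are uniformly close to those of a short train of spikes. So the set on which they are large has a short description, and only sets with short descriptions need be tested.

### 2.3 Thresholding with spike-train contrasts

Let $|\xi|$ be the maximum norm, and define the octaves $O_0=\{0\}$ and $O_j=\{\xi:2^{j-1}\le|\xi|<2^j\}$ for $j\ge1$. Let $\Gamma_j$ be the regular grid on the torus with spacing $2^{-j-2}$. For $\varepsilon\le1/e$ put

$$L=\log(1/\varepsilon),\qquad L_j=L+d(j+2),\qquad\lambda_j=2\varepsilon L_j .$$

Then $L_j\ge3$ and $2|O_j|<2|\Gamma_j|\le e^{L_j}$.

A *block* is a nonempty set $B=\{\xi\in O_j:\sigma_B/2<\sigma_\xi\le\sigma_B\}$, where $\sigma_B$ is a power of two. When $K=I$, the blocks are the octaves. Put $\lambda_B=\lambda_j\sigma_B$. Each block is estimated separately, in three steps.

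*Step 1: contrasts.* For an integer $m\ge L_j$, points $t_1,\dots,t_m\in\Gamma_j$, not necessarily distinct, and any choice of signs, form

$$\Sigma_\xi=\sum_{k=1}^m\pm\phi_\xi(t_k),\qquad v_\xi=\operatorname{sign}(\Sigma_\xi)\,1\{|\Sigma_\xi|>8(mL_j)^{1/2}\}\qquad(\xi\in B).$$

Call $v$ a contrast of order $m$. Let $\mathcal A_B$ be the set of $\theta\in\mathbb R^B$ such that

$$\max_{\xi\in B}|x_\xi-\theta_\xi|\le\lambda_B,\qquad|\langle x-\theta,v\rangle|\le\lambda_B(m/L_j)^{1/2}\|v\|_2 \tag{3}$$

for every $m$ and every contrast $v$ of order $m$. This is a compact polytope containing $x$.

*Step 2: pilot estimates.* For $a>0$ define the convex function

$$Q_a(\theta)=\min_\mu\left\{\sum_{\xi\in B}\left(\frac{|\theta_\xi-\mu_\xi|}{a}-1\right)_++\frac{\lambda_B^2\|\mu\|^2}{a^4}\right\}, \tag{4}$$

where $\mu$ ranges over signed measures on $\Gamma_j$ and $\|\mu\|$ is the total variation. For $i\ge1$ let $a_i=2^{-i}\lambda_B$, and let $\theta^{(i)}$ be the minimizer of $Q_{a_i}$ over $\mathcal A_B$ that has least Euclidean norm.

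*Step 3: combination.* For each $\xi\in B$ form the intervals

$$I_{\xi,0}=[x_\xi-\lambda_B,\,x_\xi+\lambda_B],\qquad I_{\xi,i}=[\theta^{(i)}_\xi-8a_i,\,\theta^{(i)}_\xi+8a_i].$$

Intersect all those sets $I_{\xi,0}\cap\dots\cap I_{\xi,i}$, $i\ge0$, that are nonempty. Let $\hat f_\xi$ be the midpoint of the result, truncated to $[-1/\varepsilon,1/\varepsilon]$.

Three ingredients are borrowed. Fitting subject to a family of linear tests goes back to Nemirovskii (1985), and underlies the polyhedral estimates of Juditsky & Nemirovski (2020). Step 3 is the interval form, due to Goldenshluger & Nemirovski (1997), of the method of Lepskii (1990). Approximation by random spike trains is Maurey's empirical method (Pisier, 1981), which Rudelson & Vershynin (2008) applied to Fourier coefficients in compressed sensing.

## 3 Derivation of mean square errors

### 3.1 Function classes and lower bounds

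Fix $s>0$, $C>0$ and $1\le p\le2$, and put $\delta_j=C2^{-js}$. Let $\mathcal F$ be the class of $f$ such that, for every $j\ge0$, the $L_p$ distance from $f$ to the span of the octaves before $O_j$ is at most $\delta_j$. For $j=0$ this means $\|f\|_p\le C$. The class is a ball of $B^s_{p,\infty}$ in one of its standard norms (Nikol'skii, 1975).

Write

$$R(\varepsilon)=\sup_{f\in\mathcal F}E\|T\hat f-Tf\|_2^2,$$

and let $R^*(\varepsilon)$ be the infimum of this quantity over all estimators, including those that use $T$, $s$, $p$ and $C$.

We assume throughout that $\varepsilon\le\varepsilon_0=\min\{1/e,1/(2C)\}$. Then $|f_\xi|\le1/\varepsilon$ on $\mathcal F$, so the truncation in Step 3 does not increase the error $e_\xi=\hat f_\xi-f_\xi$ in absolute value. The letter $c$ denotes positive constants that may change from line to line. In this section they depend only on $d$, $s$, $C$ and $p$.

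For a noise level $\eta>0$ define

$$\rho_j(\eta)=\max\Big\{\sum_{\xi\in O_j}\tau_\xi^2h_\xi^2:\ |h_\xi|\le\eta\sigma_\xi,\ \sum_{\xi\in O_j}h_\xi^2\le\delta_j^2\Big\},\qquad\rho=\sum_j\rho_j,$$

$$\omega(\eta)=\sup\{\|Tf\|_2^2:\ f\in\mathcal F,\ \|Kf\|_2\le\eta\}.$$

Each of these grows by at most a factor $t^2$ when $\eta$ is multiplied by $t\ge1$. Hence a bound of order $\eta^{2r}$ near zero extends to any bounded range of $\eta$.

The usual hyperrectangle and two-point arguments (Donoho, Liu & MacGibbon, 1990) give

$$\rho(\eta)+\omega(\eta)\le cR^*(\eta). \tag{5}$$

Indeed, if $h$ is admissible in every octave, then all functions with coefficients $\pm(1-4^{-s})^{1/2}h_\xi$ belong to $\mathcal F$, because $p\le2$. Under independent random signs, each coordinate has Bayes risk at least $ch_\xi^2$. For $\omega$, use the uniform prior on $\pm f$.

We shall also use the Fejér kernel $F_M$, whose Fourier coefficients are $(1-|\xi|/M)_+$. It is nonnegative, with $\|F_M\|_p\le M^{1-1/p}$ and $\|F_M\|_2^2\asymp M$. Multiplying it by a cosine gives the following fact.

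**(F)** If $d=1$ and a symmetric set $S\subset O_j$ contains $k$ consecutive positive integers, then some $f\in\mathcal F$ has spectrum in $S$ and $\|f\|_2\asymp\delta_jk^{1/p-1/2}$.

### 3.2 An oracle inequality

Let $G_j$ be the event that $(f_\xi)_{\xi\in B}\in\mathcal A_B$ for every block $B\subset O_j$, and let $G=\bigcap_jG_j$.

**Lemma 1.** *We have $\operatorname{pr}(G_j^c)\le2\exp(L_j-L_j^2)$ and $\operatorname{pr}(G^c)\le\exp(-L^2)$.*

*Proof.* There are at most $(2|\Gamma_j|)^m\le e^{mL_j}$ contrasts of order $m$ in a block. The variable $\langle x-f,v\rangle$ is normal with standard deviation at most $\varepsilon\sigma_B\|v\|_2$, so each contrast violates (3) with probability at most $2e^{-2mL_j}$. The sum over contrasts and over $m\ge L_j$ is at most $3e^{-L_j^2}$. The first condition in (3) fails with probability at most $2|B|e^{-2L_j^2}\le e^{-L_j^2}$.

An octave has at most $e^{L_j}/2$ blocks, which gives the first bound. The second follows by summing over $j$, since $L_j^2-L_j\ge L^2+L_j$. ∎

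The next lemma is the main step. It says that two vectors which both pass the tests, and which both have small $Q_a$, are close at all but a few frequencies.

**Lemma 2.** *For all $\theta,\theta'\in\mathcal A_B$ and $a>0$,*

$$\#\{\xi\in B:|\theta_\xi-\theta'_\xi|>8a\}\le40\{Q_a(\theta)+Q_a(\theta')\}.$$

*Proof.* Let $\mu$ and $\mu'$ attain the minima in (4). Put $h=\theta-\theta'$, $\nu=\mu-\mu'$ and

$$q_\xi=(|\theta_\xi-\mu_\xi|/a-1)_++(|\theta'_\xi-\mu'_\xi|/a-1)_+,\qquad q=\sum_{\xi\in B}q_\xi .$$

Then $|h_\xi-\nu_\xi|\le a(2+q_\xi)$. If $\|\nu\|\le a/\sqrt2$, then $|\nu_\xi|\le a$ for every $\xi$. In that case $|h_\xi|>8a$ forces $q_\xi>1$, and the lemma follows.

Otherwise take $m=\lceil4L_j\|\nu\|^2/a^2\rceil$, so that $L_j\le m\le5L_j\|\nu\|^2/a^2$. Put $D=a(m/L_j)^{1/2}/2\ge\|\nu\|$. The vector $(\nu_\xi/D)_{\xi\in B}$ is a convex combination of the vectors $\pm(\phi_\xi(t))_{\xi\in B}$ with $t\in\Gamma_j$. Draw $m$ of these vectors independently according to the weights of the combination, and let $\Sigma$ be their sum. By Hoeffding's inequality,

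$$\operatorname{pr}\{|\Sigma_\xi-m\nu_\xi/D|>2(mL_j)^{1/2}\}\le2e^{-L_j}.$$

Since $2|B|<e^{L_j}$, there is an outcome for which $w=D\Sigma/m$ satisfies $|w_\xi-\nu_\xi|\le a$ throughout $B$. Hence

$$|h_\xi-w_\xi|\le a(3+q_\xi)\qquad(\xi\in B). \tag{6}$$

The contrast generated by this outcome is $v_\xi=\operatorname{sign}(w_\xi)1(|w_\xi|>4a)$. Let $n=\|v\|_2^2$ be the size of its support. By (6), $h_\xi v_\xi\ge a(1-q_\xi)$ on the support. Both $\theta$ and $\theta'$ satisfy (3), and so

$$a(n-q)\le\langle h,v\rangle\le2\lambda_B(mn/L_j)^{1/2}\le a\beta n^{1/2},\qquad\beta^2=20\lambda_B^2\|\nu\|^2/a^4 .$$

Since $\beta n^{1/2}\le(n+\beta^2)/2$, we obtain $n\le2q+\beta^2$.

Off the support of $v$, (6) shows that $|h_\xi|>8a$ forces $q_\xi>1$. The required count is therefore at most

$$n+q\le3q+40\lambda_B^2(\|\mu\|^2+\|\mu'\|^2)/a^4\le40\{Q_a(\theta)+Q_a(\theta')\}.\qquad∎$$

**Proposition 1.** *Let $f\in\mathcal F$. On $G_j$, every block $B\subset O_j$ satisfies $\max_{\xi\in B}|e_\xi|\le2\lambda_B$ and*

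$$\#\{\xi\in B:|e_\xi|>32a\}\le160\,Q_a(f)\qquad\text{for all }a>0 .$$

*Proof.* The first claim holds because $f_\xi\in I_{\xi,0}$. It also settles the second when $a>\lambda_B/2$.

By construction $Q_{a_i}(\theta^{(i)})\le Q_{a_i}(f)$. Lemma 2 therefore shows that $f_\xi\notin I_{\xi,i}$ for at most $80Q_{a_i}(f)$ frequencies. It is immediate from (4) that $Q_a$ is nonincreasing in $a$ and that $Q_{2a}\le Q_a/2$. So for all but $160Q_{a_i}(f)$ frequencies, $f_\xi$ lies in $I_{\xi,0}\cap\dots\cap I_{\xi,i}$, and then $|e_\xi|\le16a_i$. Given $a\le\lambda_B/2$, choose $i$ with $a\le a_i<2a$. ∎

The proposition does not say at which frequencies the errors occur. It bounds their decreasing rearrangement, which is why it can be used for every $T$.

### 3.3 Bounds over Besov balls

**Lemma 3.** *Let $f\in\mathcal F$, $B\subset O_j$ and $1/p+1/p'=1$. Then, for all $a>0$,*

$$Q_a(f)\le(1+9^d)\Big(\frac{\delta_j}{\lambda_B}\Big)^2\Big(\frac{\lambda_B}a\Big)^{4/p},\qquad Q_a(f)\le\Big(\frac{\sqrt2\,\delta_j}a\Big)^{p'}. \tag{7}$$

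*For $p=1$, the second bound means that $Q_a(f)=0$ when $a\ge\sqrt2\delta_j$.*

*Proof.* By the definition of $\mathcal F$, there is a function $u$ with $\|u\|_p\le\delta_j$ and $u_\xi=f_\xi$ on $O_j$. The Hausdorff–Young–Riesz inequality gives $\|(u_\xi)\|_{\ell_{p'}}\le\sqrt2\delta_j$. Taking $\mu=0$ in (4) proves the second bound.

For the first, put $U=\delta_j(\lambda_B/a)^{2/p}$, $u'=u1(|u|>U)$ and $u''=u-u'$. Then

$$\|u'\|_1\le\delta_j^pU^{1-p},\qquad\|u''\|_2^2\le\delta_j^pU^{2-p}.$$

Let $V$ be the product over the $d$ coordinates of the de la Vallée Poussin kernels $2F_{2N}-F_N$, with $N=2^j$. Let $\mu$ put mass $(V*u')(t)/|\Gamma_j|$ at each $t\in\Gamma_j$. Averaging over $\Gamma_j$ integrates exactly all trigonometric polynomials of degree less than $4N$ in each variable. It follows that $\mu_\xi=u'_\xi$ on $O_j$. It also follows, on bounding $|V|$ by the product of the kernels $2F_{2N}+F_N$, that $\|\mu\|\le3^d\|u'\|_1$.

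By Bessel's inequality,

$$Q_a(f)\le\|u''\|_2^2/a^2+9^d\lambda_B^2\|u'\|_1^2/a^4 .$$

Substituting the value of $U$ gives the result. ∎

**Lemma 4.** *For $f\in\mathcal F$, we have $\sum_jE\{1(G_j^c)\sum_{\xi\in O_j}\tau_\xi^2e_\xi^2\}\le c\rho(\varepsilon)$.*

*Proof.* Whatever the data, $|e_\xi|\le\min\{2/\varepsilon,\ \varepsilon\sigma_\xi(|z_\xi|+4L_j)\}$. Since $\varepsilon\delta_j\le1$, this gives

$$|e_\xi|\le(|z_\xi|+4L_j)(\varepsilon\delta_j)^{-1}\min(\delta_j,\varepsilon\sigma_\xi).$$

Now $\tau_\xi^2\min(\delta_j,\varepsilon\sigma_\xi)^2\le\rho(\varepsilon)$ and $(\varepsilon\delta_j)^{-1}\le ce^{cL_j}$. By Lemma 1 and the Cauchy–Schwarz inequality, the sum is at most $c\rho(\varepsilon)\sum_j\exp(cL_j-L_j^2/2)\le c\rho(\varepsilon)$. ∎

Call a nonempty set $S=\{\xi\in B:\tau_S/2<\tau_\xi\le\tau_S\}$ a *cell*, where $\tau_S$ is an integer power of two. For a cell in the block $B\subset O_j$, put

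$$\Psi_S(\eta)=\min\{|S|\sigma_B^2\eta^2,\ \ \delta_j^p(|S|\sigma_B^2\eta^2)^{1-p/2},\ \ \delta_j^2|S|^{2/p-1}\}.$$

**Proposition 2.** *If $1\le p<2$, then $R(\varepsilon)\le c\sum_S\tau_S^2\Psi_S(\lambda_j)$, where the sum is over all cells.*

*Proof.* By Proposition 1 and (7), on $G_j$ the $k$th largest of the $e_\xi^2$ in $B$ is at most

$$c\min\{\lambda_B^2,\ \delta_j^p\lambda_B^{2-p}k^{-p/2},\ \delta_j^2k^{-2/p'}\}.$$

Summing each term over $k\le|S|$ gives $\sum_{\xi\in S}e_\xi^2\le c\Psi_S(\lambda_j)$. Lemma 4 deals with the events $G_j^c$, because

$$\rho(\varepsilon)\le\sum_S\tau_S^2\min(|S|\sigma_B^2\varepsilon^2,\delta_j^2)\le\sum_S\tau_S^2\Psi_S(\lambda_j).\qquad∎$$

The function $\Psi_S$ is a power of $\eta$, with exponents $2$, $2-p$ and $0$, on the three intervals separated by

$$\eta_1=\delta_j|S|^{-1/2}/\sigma_B,\qquad\eta_2=\delta_j|S|^{1/p-1/2}/\sigma_B .$$

Consequently, for $0<r<1$ and all $\eta>0$,

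$$\Psi_S(\eta)\le\eta^{2r}\max\{\delta_j^2\eta_1^{-2r},\ \delta_j^2|S|^{2/p-1}\eta_2^{-2r}\}. \tag{8}$$

## 4 Comparison between approaches

In this section $d=1$, and constants may depend on the operators. The *exponent* of a risk is the supremum of those $r$ for which it is $O(\varepsilon^{2r})$. Write $s'=s+1/2-1/p$.

### 4.1 An operator acting on a thin set of frequencies

Let $\Lambda$ be a symmetric set of nonzero integers with $|\Lambda\cap O_j|\asymp2^{j\gamma}$ for large $j$, where $0<\gamma<1$. The perfect squares and their negatives are an example. Let $H$ have multiplier $|\xi|^{-\alpha}$ on $\Lambda$ and $1$ elsewhere, with $\alpha\ge1/2$.

We observe $g=Hf$ in white noise and wish to estimate $H^{-1}g$. Assume that $g\in\mathcal F$, with $p=1$ and $s>2\alpha+\gamma/2$. By Theorem 2 below, the minimax exponent is

$$(s-\alpha)/(s+\gamma/2),$$

and $H^{-1}\hat g$ attains it without $\hat g$ being told $\Lambda$, $\alpha$ or $s$. Both standard approaches have smaller exponents.

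*Vaguelette–wavelet decomposition.* Use a periodized orthonormal wavelet basis whose mother wavelet has Fourier transform $O(|u|^{-1/2})$, with any fixed soft thresholds of at least $2\varepsilon$. Take $g=\delta_j\phi_\xi$ with $\xi\in\Lambda\cap O_j$. Its wavelet coefficients are at most $c\delta_j2^{-j/2}$ in modulus. Let $j$ be the first octave for which this bound is at most $\varepsilon$.

On $[-\varepsilon,\varepsilon]$, the mean of a soft-thresholded coefficient is an odd function of the true value. Its derivative is the probability of exceeding the threshold, which is less than $1/2$. The estimate of $g_\xi$ therefore has bias at least $\delta_j/2$, and the risk is at least $|\xi|^{2\alpha}\delta_j^2/4$. The exponent is at most $(s-\alpha)/(s+1/2)$.

*Linear estimators.* Choose $j$ with $\delta_j\asymp\varepsilon$, and let $g$ be a uniformly random translate of $\pm\delta_{j+1}F_{2^{j+1}}$. This prior lies in $\mathcal F$. Its coefficients are uncorrelated, with variances of order $\varepsilon^2$ on $O_j$. Every linear estimator therefore has Bayes risk at least $c\varepsilon^22^{j(2\alpha+\gamma)}$. The exponent is at most $(s-\alpha-\gamma/2)/s$.

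### 4.2 Boxcar deconvolution

Now let $T=I$, and let $K$ average $f$ over a moving interval of length $w$. Then $\kappa_\xi\asymp\|w\xi\|_{\mathbb Z}/|\xi|$ for $\xi\ne0$, where $\|\cdot\|_{\mathbb Z}$ is the distance to the nearest integer. We assume that $w$ is badly approximable, that is, $\|w\xi\|_{\mathbb Z}\ge c/|\xi|$ for all $\xi\ne0$.

Johnstone & Raimondo (2004) found the exponent $s/(s+2)$ over Sobolev ellipsoids. Over Besov balls, the bound of Johnstone et al. (2004) for wavelet thresholding has exponent $\min\{s/(s+2),\,s'/(s'+3/2)\}$. When $s<4/p-2$, this is not the best possible.

**Proposition 3.** *Let $1\le p<2$, $s'>0$ and $r=\min\{s/(s+2),\,s'/(s'+1)\}$. For boxcar deconvolution with a badly approximable width, $R^*(\varepsilon)\ge c\varepsilon^{2r}$ and $R(\varepsilon)\le cL^2(\varepsilon L)^{2r}$.*

*Proof.* Put $N=2^j$. The points $w\xi$, for $\xi\in O_j\cup\{0\}$, are separated by $c/N$ modulo one. So a block of $k$ frequencies has $\sigma_B\le cN^2/k$, and the octave has at most $c(j+1)$ blocks. Since $T=I$, the cells are the blocks.

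The two terms in the maximum in (8) are at most

$$c\,\delta_j^{2-2r}N^{4r}k^{-r},\qquad c\,\delta_j^{2-2r}N^{4r}k^{2/p-1-r(2/p+1)} .$$

Each is a power of $k\in[1,N]$, so it is enough to examine the endpoints. At $k=1$ both are bounded, because $r\le s/(s+2)$. At $k=N$ the second is of order $N^{2r-2s'(1-r)}$, which is bounded because $r\le s'/(s'+1)$, and the first is no larger.

Thus each block contributes at most $c\lambda_j^{2r}$ in Proposition 2. It also contributes at most $c2^{-2js'}$. Using the former bound for $j\le cL$ and the latter for larger $j$ gives the bound on $R$.

For the lower bound we use $\omega$ in (5). Dirichlet's approximation theorem and the assumption on $w$ provide, for every $M\ge1$, a frequency $\xi\asymp M$ with $\kappa_\xi\le cM^{-2}$. A multiple of $\phi_\xi$ with $M\asymp\varepsilon^{-1/(s+2)}$ gives $\omega(\varepsilon)\ge c\varepsilon^{2s/(s+2)}$.

Also, (F) with $S=O_j$ gives $f\in\mathcal F$ with $\|f\|_2\asymp N^{-s'}$ and $\|Kf\|_2\le cN^{-s'-1}$. Hence $\omega(\varepsilon)\ge c\varepsilon^{2s'/(s'+1)}$. ∎

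The case $s=p=1$ contains the functions of bounded variation. There the minimax exponent is $1/3$, whereas the earlier bound gives $1/4$.

## 5 Theoretical results

### 5.1 Minimax rates for arbitrary operators

Let $b_0$, which may be infinite, be the supremum over $j$ of the number of blocks in $O_j$. Put $b=\min(b_0,L)$. Thus $b=1$ when $K=I$, and $b\le\log(1/\varepsilon)$ for every $K$.

**Theorem 1.** *Let $s>0$, $C>0$, $1\le p\le2$ and $1-p/2<r\le1$. There is a constant $c$, depending only on these numbers and on $d$, with the following property. Let $K$ be any convolution operator with $0<\kappa_\xi\le1$, and let $T$ be any convolution operator. If*

$$R^*(\eta)\le A\eta^{2r}\qquad(0<\eta\le1), \tag{9}$$

*then the estimator of Section 2.3 satisfies*

$$\sup_{f\in\mathcal F}E\|T\hat f-Tf\|_2^2\le c\,b\,A\,\{\varepsilon\log(1/\varepsilon)\}^{2r}\qquad(\varepsilon\le\varepsilon_0). \tag{10}$$

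*It is enough that (9) hold with $\rho$ in place of $R^*$.*

*Moreover, for each $f\in\mathcal F$, the loss itself obeys the bound in (10) on the event $G$, simultaneously for all $T$ and $A$ satisfying (9). This event has probability at least $1-\exp\{-\log^2(1/\varepsilon)\}$.*

To obtain the plug-in statement, suppose that $g=Hf$ is observed in white noise, where $H$ is any injective convolution operator. Apply the theorem to $g$, with $K=I$ and $T=H^{-1}$. Over the class $\{f:Hf\in\mathcal F\}$, the estimator $H^{-1}\hat g$ attains every attainable rate with $r>1-p/2$, up to the factor $\{\log(1/\varepsilon)\}^{2r}$. The same $\hat g$ is used for all $H$, $s$, $p$ and $C$.

The attainable rates can be read off from the multipliers. Define

$$r^*=\sup\Big\{r\in(0,1):\ \sum_{\xi\ne0}\kappa_\xi^{-2}\,\tau_\xi^{2/r}\,|\xi|^{-2s(1-r)/r}<\infty\Big\}, \tag{11}$$

with $r^*=0$ if the set is empty.

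**Theorem 2.** *Let $s>0$, $1\le p\le2$, $0<\kappa_\xi\le1$ and $T\ne0$. If $r^*>1-p/2$, then $R^*$ and $R$ both have exponent $r^*$. The same is true if $\mathcal F$ is replaced by a ball of $B^s_{p,q}$, for any $1\le q\le\infty$.*

In this range, then, the exponent does not depend on $p$. Spatial inhomogeneity costs nothing in the exponent, whatever the operators. For slower rates we need some structure in the multipliers.

**Theorem 3.** *Let $d=1$, $1\le p<2$ and $s>1/p-1/2$. Suppose that, for some fixed $P$, the positive frequencies of each octave can be divided into at most $P$ intervals, on each of which $\kappa_\xi$ and $\tau_\xi$ are monotone. If $R^*(\varepsilon)=O(\varepsilon^{2r})$ for some $0<r\le1$, then $R(\varepsilon)=O(\varepsilon^{2r'})$ for every $0<r'<r$.*

### 5.2 Proofs

#### 5.2.1 Proof of Theorem 1

By (5) and the scaling property of $\rho$, we have $\rho(\eta)\le cA\eta^{2r}$ on any fixed bounded range of $\eta$. This is the only use made of (9). The idea is to compare the errors made at noise level $\varepsilon$ with the least favourable hyperrectangles at other noise levels $\eta$.

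Work on $G_j$. For $0<\eta\le\lambda_j$ let

$$S_j(\eta)=\{\xi\in O_j:\ |e_\xi|>32\lambda_B(\eta/\lambda_j)^{p/2}\},$$

where $B$ is the block containing $\xi$. Apply Proposition 1 and the first bound in (7) with $a=\lambda_B(\eta/\lambda_j)^{p/2}$. This gives, for each block,

$$\eta^2\sigma_B^2\,|S_j(\eta)\cap B|\le c\delta_j^2. \tag{12}$$

Since $\sigma_B\ge1$, the set $S_j(\eta)$ is empty unless $\eta\le c\delta_j$.

List the blocks that meet $S_j(\eta)$ in decreasing order of $\sigma_B$, with index $i=0,1,\dots$. The first has $\eta^2\sigma_B^2\le c\delta_j^2$, by (12). The $\sigma_B$ are distinct powers of two, and $|B|\le e^{L_j}$. So for the $i$th block the left side of (12) is at most $c\delta_j^2\min(1,4^{-i}e^{L_j})$. Summing over blocks,

$$\sum_{\xi\in S_j(\eta)}\eta^2\sigma_\xi^2\le c\min(b_0,L_j)\,\delta_j^2\le c\,b\,(L_j/L)\,\delta_j^2 .$$

Consider the vector equal to $\eta\sigma_\xi$ on $S_j(\eta)$ and zero elsewhere. After division by $(cbL_j/L)^{1/2}$, where we may take $c\ge1$, it is admissible in the definition of $\rho_j(\eta)$. Therefore

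$$\eta^2\sum_{\xi\in S_j(\eta)}\tau_\xi^2\sigma_\xi^2\le c\,b\,(L_j/L)\,\rho_j(\eta). \tag{13}$$

Because $|e_\xi|\le2\lambda_B$, we have the identity

$$e_\xi^2=32^2\sigma_B^2\lambda_j^{2-p}\int_0^{\lambda_j}1\{\xi\in S_j(\eta)\}\,p\eta^{p-1}\,d\eta .$$

Multiply by $\tau_\xi^2$, use $\sigma_B\le2\sigma_\xi$, sum over $O_j$ and apply (13). The result is

$$\sum_{\xi\in O_j}\tau_\xi^2e_\xi^2\le c\,b\,(L_j/L)\,\lambda_j^{2-p}\int_0^{\min(\lambda_j,\,c\delta_j)}\rho_j(\eta)\,\eta^{p-3}\,d\eta . \tag{14}$$

Let $J$ be the least $j$ with $\delta_j\le\varepsilon$. For $j\le J$ we have $L_j\le cL$ and $\lambda_j\le c\varepsilon L$. The sum of the right sides of (14) over these octaves is at most

$$c\,b\,(\varepsilon L)^{2-p}\int_0^{c\varepsilon L}\rho(\eta)\,\eta^{p-3}\,d\eta\le c\,b\,A\,(\varepsilon L)^{2r}.$$

The integral converges because $2r+p-2>0$.

For $j=J+i$ with $i\ge1$, we have $L_j\le cLi$ and $\delta_j\le\varepsilon2^{-is}$. The sum over these octaves is at most

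$$c\,b\,A\,(\varepsilon L)^{2-p}\,\varepsilon^{2r+p-2}\sum_{i\ge1}i^{3-p}\,2^{-is(2r+p-2)}\le c\,b\,A\,(\varepsilon L)^{2r}.$$

This proves the statement about the loss on $G$. The right side of (14) is not random, so adding the bound $c\rho(\varepsilon)\le cA\varepsilon^{2r}$ of Lemma 4 proves (10). ∎

#### 5.2.2 Proof of Theorem 2

In this proof and the next, constants may depend on $K$, $T$, $r$ and $r'$. Put

$$Z_j(r)=\delta_j^{-2}\sum_{\xi\in O_j}\sigma_\xi^2(\tau_\xi\delta_j)^{2/r},\qquad M_j=\delta_j\max_{\xi\in O_j}\tau_\xi .$$

The series in (11) converges if and only if $\sum_jZ_j(r)<\infty$.

Suppose that it converges at $r$. Then $Z_j(r)\le c$, and $\sigma_\xi\ge1$ gives $M_j\le c\delta_j^r$. For admissible $h$ we have $h_\xi^2\le(\eta\sigma_\xi)^{2r}|h_\xi|^{2(1-r)}$. Hölder's inequality then yields $\rho_j(\eta)\le\eta^{2r}Z_j(r)^r$. Also $\rho_j(\eta)\le M_j^2$.

A weighted geometric mean of these two bounds gives

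$$\rho_j(\eta)\le c\eta^{2r'}\delta_j^{2(r-r')}\qquad(0<r'<r).$$

Hence $\rho(\eta)\le c\eta^{2r'}$. By Theorem 1, the exponent of $R$ is at least $r^*$.

Conversely, suppose that $R^*(\eta)=O(\eta^{2r})$ for some $r>0$. Since $T\ne0$, (5) shows that $r\le1$. It also gives $\rho_j(\eta)\le c\eta^{2r}$ for all $j$ and all $\eta\le C$. For $0<u\le M_j$ let

$$V(u)=\sum_{\xi\in O_j}\sigma_\xi^2\,1(\tau_\xi\delta_j\ge u)\ \ge1 .$$

Take $\eta=\delta_jV(u)^{-1/2}$, and put $h_\xi=\eta\sigma_\xi$ on the frequencies counted in $V(u)$. This shows that $\rho_j(\eta)\ge u^2$. Consequently $V(u)\le c\delta_j^2u^{-2/r}$, and in particular $M_j\le c\delta_j^r$. For $0<r'<r$,

$$Z_j(r')=\delta_j^{-2}\int_0^{M_j}V(u)\,d(u^{2/r'})\le cM_j^{2/r'-2/r},$$

which is summable in $j$. Thus $r^*\ge r$, and the exponent of $R^*$ is at most $r^*$.

Finally, a ball of $B^s_{p,q}$ is contained in $\mathcal F$ for some $C$, which gives the upper bound. The lower bound used hyperrectangles in one octave at a time, and a fixed multiple of each of these lies in the ball. ∎

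#### 5.2.3 Proof of Theorem 3

Let $S$ be a cell. The vector equal to $\delta_j|S|^{-1/2}/2$ on $S$ shows that $\tau_S^2\delta_j^2\le c\rho(\eta_1)$.

For $j\ge1$, the cell contains at least $|S|/(2P)$ consecutive positive integers. So (F) gives $\tau_S^2\delta_j^2|S|^{2/p-1}\le c\omega(\eta_2)$. For $j=0$, a constant function gives the same inequality.

Since $\eta_1\le\eta_2\le c2^{-js'}/\sigma_B$, it follows from (5) and from (8), applied with $r'$, that

$$\tau_S^2\Psi_S(\lambda_j)\le c\lambda_j^{2r'}(2^{-js'}/\sigma_B)^{2(r-r')} .$$

Within one block, the values $\Psi_S(\lambda_j)$ differ by a factor of at most $|B|\le e^{L_j}$, and the $\tau_S$ are distinct powers of two. The sum over the cells of a block is therefore at most $cL_j$ times its largest term. The remaining sums over $\sigma_B$ and $j$ converge geometrically, because $s'>0$. Proposition 2 gives $R(\varepsilon)\le cL(\varepsilon L)^{2r'}$. As $r'<r$ is arbitrary, the theorem follows. ∎

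### 5.3 Comparative remarks

Take $d=1$, $T=I$ and $\kappa_\xi=|\xi|^{-\alpha}$ for $\xi\ne0$. Then (11) gives $r^*=s/(s+\alpha+1/2)$, and $r^*>1-p/2$ becomes $s>(2/p-1)(\alpha+1/2)$. This is the condition of Abramovich & Silverman (1998), apart from their further requirement $s>1/p$ for sampled data.

The condition cannot simply be dropped from Theorem 2. When $s'>0$, (F) gives $\omega(\varepsilon)\ge c\varepsilon^{2s'/(s'+\alpha)}$, and this exponent is smaller than $r^*$ exactly when $r^*<1-p/2$.

In the plug-in form of Theorem 1, smoothness is assumed of $Hf$. This is necessary if the denoiser is not told $H$. To see why, let $p<2$ and $s'>0$, and let $H$ have multiplier $\pm|\xi|^{-\alpha}$, with independent random signs for the pairs $\pm\xi$. Take $f=\delta_jN^{1/p-1}F_N\in\mathcal F$, where $N=2^j$ and $N^{-s'-\alpha-1/2}\asymp\varepsilon$.

On $O_{j-1}$, the coefficients of $Hf$ have size of order $\varepsilon$ and independent signs from pair to pair. Any denoiser that ignores $H$ therefore has average plug-in risk at least

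$$cN^{2\alpha+1}\varepsilon^2\asymp\varepsilon^{2s'/(s'+\alpha+1/2)} .$$

This is only the rate of linear estimators. When smoothness is assumed of $f$, the estimator must use the operator through which $f$ is observed, as ours does.

For $T=I$ and $r^*>1-p/2$, the exponent in Theorem 2 is the one that the wavelet calculations of Johnstone et al. (2004) would suggest. What is new is the treatment of arbitrary $T$, the use of one estimator for all of them, and the improvement at slower rates in Proposition 3.

## 6 Conclusions

The plug-in principle behind the vaguelette–wavelet decomposition extends to all convolution operators, over Besov balls with $1\le p\le2$ for the observed function and at rates with $r>1-p/2$. Wavelet thresholding alone does not achieve this, as Section 4.1 shows. It is achieved by a denoiser that controls the decreasing rearrangement of its Fourier errors in each octave. The error bound holds on a single event, so the operator may even be chosen after the data have been seen.

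Three questions remain open. First, for $r\le1-p/2$ we have proved optimality only in the cases of Theorem 3 and Proposition 3. We do not know whether one estimator can serve all multipliers in that range. Secondly, the linear constraints in (3) are far too many to enumerate, and we know of no polynomial-time estimator with the same guarantee. Thirdly, we have not determined the smallest logarithmic factor possible in (10).

## References

[1] Abramovich, F. & Silverman, B.W. (1998). Wavelet decomposition approaches to statistical inverse problems. *Biometrika* **85**, 115–129.

[2] Bickel, P.J. & Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31**, 1033–1053.

[3] Cai, T.T. (2002). On adaptive wavelet estimation of a derivative and other related linear inverse problems. *J. Statist. Plann. Inference* **108**, 329–349.

[4] Cohen, A., Hoffmann, M. & Reiß, M. (2004). Adaptive wavelet Galerkin methods for linear inverse problems. *SIAM J. Numer. Anal.* **42**, 1479–1501.

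[5] Donoho, D.L. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harm. Anal.* **2**, 101–126.

[6] Donoho, D.L., Liu, R.C. & MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416–1437.

[7] Efromovich, S. (1998). Simultaneous sharp estimation of functions and their derivatives. *Ann. Statist.* **26**, 273–278.

[8] Goldenshluger, A. & Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.

[9] Johnstone, I.M., Kerkyacharian, G., Picard, D. & Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. *J. Roy. Statist. Soc.* B **66**, 547–573.

[10] Johnstone, I.M. & Paul, D. (2014). Adaptation in some linear inverse problems. *Stat* **3**, 187–199.

[11] Johnstone, I.M. & Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32**, 1781–1804.

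[12] Juditsky, A. & Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Statist.* **14**, 458–502.

[13] Juditsky, A. & Nemirovski, A. (2026). Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182.

[14] Kalifa, J. & Mallat, S. (2003). Thresholding estimators for linear inverse problems and deconvolutions. *Ann. Statist.* **31**, 58–109.

[15] Lepskii, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Applic.* **35**, 454–466.

[16] Nemirovskii, A.S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23**, 1–11.

[17] Nikol'skii, S.M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems.* Berlin: Springer.

[18] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. Palaiseau: École Polytechnique.

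[19] Rudelson, M. & Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61**, 1025–1045.
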